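# Sharp Analysis of Semidefinite Relaxations for Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semidefinite relaxations for the tensor PCA model of Richard and Montanari (2014), whose algorithmic threshold is conjectured to be $\Theta(n^{k/4})$. Wu and Zhou (2024) showed that the companion prediction for power iteration is too large by a $\mathrm{polylog}(n)$ factor. Polynomials of degree $\log n$ gain such a factor at $n^{k/4}$ as well, and existing lower bounds leave room for it. We prove that semidefinite programming gains no unbounded factor: every relaxation of size $n^\ell$, with no symmetry or conditioning assumption, has value at least $c(k,\ell)\,n^{k/4}$ on pure noise. Together with a matching upper bound, this shows that relaxations of polynomial size can certify that the noise is weaker than a signal of strength $\lambda_n$ if and only if $\lambda_n\gtrsim n^{k/4}$. The proof combines a size-to-degree reduction that preserves the dimension with a bound on cancellation in sums of squares of random forms.

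## 1 Introduction

Many estimation problems with multiway data reduce to finding a low-rank tensor hidden in noise. The standard model for their computational side is that of Richard and Montanari (2014), in which one observes

$$T=\lambda_n v^{\otimes k}+W. \tag{1}$$

The order $k\ge3$ is fixed, $v\in\mathbb S^{n-1}$ is unknown, and the entries of $W\in(\mathbb R^n)^{\otimes k}$ are independent standard Gaussians.

Maximum likelihood recovers $v$ once $\lambda_n\gg\sqrt n$. Efficient methods are known to work at $\lambda_n\approx n^{k/4}$. They include unfolding, sum-of-squares (SoS) relaxations (Hopkins et al., 2015; Bhattiprolu et al., 2017), Kikuchi matrices (Wein et al., 2019) and averaged Markov chains (Das and Schramm, 2026). The threshold for polynomial time is conjectured to be $\Theta(n^{k/4})$.

For randomly initialized power iteration, Richard and Montanari predicted the threshold $n^{(k-1)/2}$, and Huang et al. (2022) confirmed the exponent for a constant number of steps. Wu and Zhou (2024) then found that the predicted order is wrong. Polynomially many iterations act as polynomially many attempts, and they succeed already when $\lambda_n/\sqrt n\gg(n/\log n)^{(k-2)/2}$.

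This raises the question of whether $\Theta(n^{k/4})$ is wrong in the same way. There are two reasons to suspect so. First, the threshold for polynomials of degree $\log n$, the usual proxy for polynomial time, is $\lambda_n/\sqrt n\asymp(n/\log n)^{(k-2)/4}$ (Kunisky et al., 2022). This is exactly the square root of the scale found by Wu and Zhou. Second, every constant factor can be gained in polynomial time (Kothari and Xu, 2025; Li, 2025).

Known lower bounds for convex relaxations do not decide the question. Hopkins et al. (2015) treat SoS of degree four. Hopkins et al. (2017) and Potechin and Rajendran (2020) reach high degree, for $\lambda_n\le n^{k/4-\varepsilon}$. For arbitrary semidefinite programs, Lee et al. (2015) reduce size to SoS degree by hiding a small instance among many more variables, which loses a power of $n$. Exponential size bounds were recently obtained for combinatorial problems (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578), and Ghosh (2026) studies linear programs on the sphere. Our question is finer. Logarithmic degree *does* gain a polylogarithmic factor, so we cannot afford to treat size $D$ as degree $\log D$.

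### 1.1 Our contribution

**Algorithmic threshold.** We prove that $n^{k/4}$ is the exact order of the threshold for the class of all semidefinite relaxations of polynomial size. If $\lambda_n/n^{k/4}\to0$, however slowly, the value of every such relaxation is dominated by noise.

**From size to degree.** We turn the certificates of any relaxation of size $n^\ell$ into approximate SoS certificates of degree $O(\ell+k)$, for the same Gaussian tensor in the same dimension. As in Lee et al. (2015), we first approximate the certificate by a square. Their random restriction is replaced by an expansion of a random reflection.

**Cancellation in sums of squares.** We show that adding squares to $\langle W,y^{\otimes k}\rangle^2$, at any bounded degree, shrinks its coefficient norm by at most a constant factor. The proof is a maximum principle over tensor networks. Such networks appear in Kunisky et al. (2024), and cutting diagrams along minimum separators goes back to Barak et al. (2019).

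**Future directions.** Our constant $c(k,\ell)$ decays far faster than the rate $\ell^{-(k-2)/4}$ suggested by the Kikuchi hierarchy, and we do not determine the true rate. The proof uses rotation invariance, so it does not cover relaxations tailored to Boolean signals. It also does not exclude algorithms other than relaxations.

### 1.2 Organization

Section 2 states the results and Section 3 proves the main theorem. Auxiliary lemmas and the upper bound are proved in the appendices.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For a function $h$ of $W$, let $\|h\|=(\mathbb E|h(W)|^2)^{1/2}$ and $U_\rho h(W)=\mathbb E[h(\rho W+\sqrt{1-\rho^2}\,W')\mid W]$, where $W'$ is an independent copy of $W$. For a form $p$ of degree $d$, $\operatorname{coef}(p)$ is the symmetric tensor with $p(y)=\langle\operatorname{coef}(p),y^{\otimes d}\rangle$. For a function $s$ on the sphere, $s^{=r}$ is its harmonic component of degree $r$, and $\|s\|_{\mathbb S}$ is its $L^2$ norm under the uniform probability measure. Constants $c,C$ do not depend on $n$, which is always taken large enough.

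## 2 Main results

### 2.1 Semidefinite relaxations

The maximum likelihood estimator maximizes $\langle T,x^{\otimes k}\rangle$ over $\mathbb S^{n-1}$. A *relaxation of size $D$* is a set

$$K=\{\pi(X):X\in\mathcal L,\ X\succeq0\}$$

that contains $x^{\otimes k}$ for every $x\in\mathbb S^{n-1}$. Here $\mathcal L$ is an affine space of symmetric $D\times D$ matrices and $\pi$ is an affine map into $(\mathbb R^n)^{\otimes k}$. Its value is $\operatorname{val}_K(T)=\sup_{Y\in K}\langle T,Y\rangle$.

The coefficients of $\mathcal L$ and $\pi$ are arbitrary real numbers. Linear programs, nuclear norms of unfoldings and all levels of SoS are examples.

### 2.2 Threshold analysis

**Theorem 2.1.** *For all integers $k\ge3$ and $\ell\ge1$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, every relaxation $K$ of size at most $n^\ell$ satisfies*

$$\mathbb P\big(\operatorname{val}_K(W)\ge c\,n^{k/4}\big)\ge1-e^{-n}.$$

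The constant must depend on $\ell$. Kothari and Xu (2025) showed this for Boolean signals, and Appendix E gives a short proof on the sphere.

**Proposition 2.1.** *For every $\varepsilon>0$ there are relaxations of polynomial size such that, with probability $1-o(1)$, $\sup_{Y\in K}|\langle W,Y\rangle|\le\varepsilon n^{k/4}$.*

Hence relaxations of polynomial size can achieve $\operatorname{val}_K(W)\le\lambda_n$ with high probability if and only if $\liminf\lambda_n/n^{k/4}>0$.

**Remark 2.1.** An intersection of polynomially many relaxations of size $n^\ell$ again has polynomial size. Theorem 2.1 therefore applies to the best of polynomially many randomly chosen relaxations. Repeated attempts, which help power iteration, gain only a constant here.

### 2.3 Consequences for recovery

**Corollary 2.1.** *Under model (1), the following hold with probability $1-o(1)$.*

*(i) If $\lambda_n\gtrsim n^{k/4}$ and $\delta\in(0,1)$, there is a relaxation of polynomial size in which every $Y\in K$ with $\langle T,Y\rangle\ge(1-\delta)\operatorname{val}_K(T)$ has $\langle Y,v^{\otimes k}\rangle\ge1-2\delta$.*

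*(ii) If $\lambda_n=o(n^{k/4})$, every relaxation of polynomial size has $\operatorname{val}_K(T)\gg\max_{x\in\mathbb S^{n-1}}|\langle T,x^{\otimes k}\rangle|$. If moreover $K$ lies in the unit ball, it has a $(1-o(1))$-optimal point that is a function of $W$ alone.*

## 3 Proof of Theorem 2.1

We may assume that $K$ lies in the unit ball. Imposing this lowers the value and adds a block $\left(\begin{smallmatrix}1&Y^\top\\Y&I\end{smallmatrix}\right)$ of size $n^k+1$. Then $\operatorname{val}_K$ is $1$-Lipschitz, so $\operatorname{val}_K(W)$ is within $2\sqrt n$ of its median with probability at least $1-e^{-2n}$. The median is nonnegative. Put

$$\Lambda=\operatorname{median}(\operatorname{val}_K(W))+2\sqrt n .$$

Since $\sqrt n=o(n^{k/4})$, it suffices to show that $\Lambda\ge cn^{k/4}$. We fix

$$\kappa=2(\ell+k),\qquad R=8\kappa+k,\qquad m=\lceil\log^3n\rceil,\qquad z(W,x)=\langle W,x^{\otimes k}\rangle .$$

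### 3.1 Reduction to a sum of squares of bounded degree

#### Dual certificates

The event $\mathcal E=\{\operatorname{val}_K(W)\le\Lambda,\ \operatorname{val}_K(-W)\le\Lambda\}$ has probability at least $1-2e^{-2n}$. The next lemma combines the factorization of Gouveia et al. (2013) with a rescaling as in Briët et al. (2015).

**Lemma 3.1.** *There are Borel families $A_W,B_x\succeq0$ of size $D\le n^\kappa$, with $\operatorname{tr}A_W\le1$ and $\operatorname{tr}B_x\le D$, such that*

$$\operatorname{tr}(A_WB_x)=\big(1-z(W,x)^2/\Lambda^2\big)\mathbf 1_{\mathcal E}(W).$$

*Proof.* Choose feasible $X_x$ with $\pi(X_x)=x^{\otimes k}$. Slater's condition holds on the smallest face of the semidefinite cone that contains the feasible set. For $W\in\mathcal E$, duality then gives $A'_W\succeq0$ with $\operatorname{tr}(A'_WX)=1-\langle W,\pi(X)\rangle/\Lambda$ for all feasible $X$. Any nonnegative constant term is absorbed into $A'_W$, because one diagonal entry of $X$ equals $1$. The choices of least norm are semialgebraic, hence Borel. Set $B_x=X_x\otimes X_x$, and $A_W=A'_W\otimes A'_{-W}$ on $\mathcal E$ and $0$ elsewhere. The identity follows, and these traces lie in $[0,1]$.

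While either family has a common null vector, compress both to its orthogonal complement. Each family then has a positive definite convex combination, so $\{B_x\}$ is bounded. Let $B_*$ maximize the determinant on its closed convex hull. Optimality gives $\operatorname{tr}(B_*^{-1}B_x)\le D$. Replace $B_x$ by $B_*^{-1/2}B_xB_*^{-1/2}$ and $A_W$ by $B_*^{1/2}A_WB_*^{1/2}$. ∎

#### Low degree in the noise

**Lemma 3.2.** *Let $\rho=1/(4\sqrt2)$, and let $A$ be a Borel function of $W$ with values in $D\times D$ matrices and $0\preceq A\preceq I$. There is a rectangular matrix polynomial $F$ of degree at most $m$ such that*

$$\mathbb E\|U_\rho A-FF^\top\|_{\rm nuc}\le CD^2e^{-c\sqrt m}.$$

The proof is in Appendix B. For the family in Lemma 3.1 the error is $n^{-\omega(1)}$, so $\|F\|^2\le2$. We have $U_\rho(z^2)=\rho^2z^2+1-\rho^2$, and $\mathbb E[(1+|W|^2)\mathbf 1_{\mathcal E^c}]$ is exponentially small. Therefore

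$$\mathbb E\sup_x\big|\operatorname{tr}(F^\top B_xF)+\alpha^2z^2-\beta\big|\le n^{-\omega(1)},\qquad \alpha=\frac\rho\Lambda,\quad \beta=1-\frac{1-\rho^2}{\Lambda^2}\in[0,1]. \tag{2}$$

#### Low degree in the signal

The orthogonal group acts on tensors by $gW=g^{\otimes k}W$. Average over Haar measure:

$$s(W,y)=\int_{O(n)}\operatorname{tr}\big(F(gW)^\top B_{gy}F(gW)\big)\,dg .$$

Since $z(gW,gy)=z(W,y)$, the bound (2) also holds with $s$ in place of $\operatorname{tr}(F^\top B_xF)$. We measure functions of $y$ by

$$\|p\|_\star=\max_{0\le r\le2R}n^{r/4}\|p^{=r}\|_{\mathbb S}.$$

**Lemma 3.3.** *There is a vector polynomial $f_1(W,y)$, of degree at most $m$ in $W$ and at most $8\kappa$ in $y$, such that $\mathbb E\big\||f_1|^2-s\big\|_\star\le\|F\|^2$.*

The proof is in Appendix C. The following proposition summarizes the reduction.

**Proposition 3.1.** *There is a vector polynomial $f(W,y)$, of degree at most $m$ in $W$ and homogeneous of degree $R$ in $y$, whose first coordinate is $\alpha z|y|^{R-k}$ and which satisfies*

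$$\mathbb E\big|\operatorname{coef}(|f|^2)\big|\le Cn^{R/2}.$$

*Proof.* Write $f_1=f_++f_-$, where $f_+$ has the parity of $R$ in $y$ and $f_-$ has the opposite parity. Inserting powers of $|y|^2$, make them homogeneous of degrees $R$ and $R-1$. Set $f=(\alpha z|y|^{R-k},\,f_+,\,f_-\otimes y)$.

On the sphere, $|f|^2$ is the even part of $\alpha^2z^2+|f_1|^2$. By (2) and Lemma 3.3, $\mathbb E\||f|^2\|_\star\le4$. Expand $|f|^2=\sum_{r\text{ even}}|y|^{2R-r}h_r$ with $h_r$ harmonic. Since $|I_n|=\sqrt n$, Lemma A.2 bounds the coefficient norm of each summand by $n^{(2R-r)/4}n^{r/2}\|h_r\|_{\mathbb S}\le n^{R/2}\||f|^2\|_\star$. ∎

### 3.2 Cancellation in sums of squares

The square of the first coordinate of $f$ has coefficient norm of order $\alpha^2n^{(R+k)/2}$. We must show that the other squares cannot cancel almost all of it. From now on we identify each coordinate $f_a$ with its symmetric coefficient tensor in $(\mathbb R^n)^{\otimes R}$.

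#### Networks

A *network* consists of a vertex set $V$, with $k$ numbered ports at each vertex, some numbered legs, and a perfect matching (the edges) of all ports and legs. We require every connected component to contain a leg. Following edges from the legs shows that a network has no nontrivial automorphism. We write $|\Gamma|$ for the number of vertices of $\Gamma$.

A *half network* $H$ has its legs divided into inputs and outputs, with no edge between two outputs. Let $o(H)$ be the number of outputs. Suppose that $H$ has $p$ inputs and that $h(W)$ is a polynomial with values in $(\mathbb R^n)^{\otimes p}\otimes\mathcal H$, for a Euclidean space $\mathcal H$. The $\mathbb R^n$-slots of $\nabla^{|H|}h$ correspond to the inputs and ports of $H$. For each edge that does not end at an output, contract its two slots against the unit vector

$$\omega=n^{-1/2}\textstyle\sum_ie_i\otimes e_i .$$

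The result, denoted $\nabla_Hh$, has values in $(\mathbb R^n)^{\otimes o(H)}\otimes\mathcal H$. Regarding all legs of a network $\Gamma$ as inputs, Gaussian integration by parts defines a tensor polynomial $\Gamma(W)$ of degree $|\Gamma|$ by $\mathbb E\langle\Gamma(W),h\rangle=\mathbb E\nabla_\Gamma h$.

Now divide the legs of $\Gamma$ into left and right. For $S\subseteq V$, let $\operatorname{cut}(S)$ count the edges that join $S$ or a left leg to $V\setminus S$ or a right leg. Numbering and cutting these edges produces half networks $H_S$ and $H'_S$, whose inputs are the left and right legs respectively. The Leibniz rule gives

$$\mathbb E\Big\langle\Gamma(W),\sum_af_a\otimes f'_a\Big\rangle=\sum_{S\subseteq V}n^{-\operatorname{cut}(S)/2}\,\mathbb E\langle\nabla_{H_S}f,\nabla_{H'_S}f'\rangle . \tag{3}$$

In a half network we treat inputs as left legs and outputs as right legs, so that $o(H)=\operatorname{cut}(V)$. We call $H$ *strict* if $\operatorname{cut}(S)>o(H)$ for every proper subset $S$ of $V$. A strict half network has no more outputs than inputs.

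#### Controlling the error terms

For a constant $\varepsilon\in(0,1/2]$, define

$$M=\max_H\ \varepsilon^{|H|}n^{-o(H)/4}\|\nabla_Hf\|, \tag{4}$$

where $H$ ranges over strict half networks with $R$ inputs. Only $|H|\le m$ contributes. For a network $\Gamma$ with $R$ legs on each side, let $\nu(\Gamma)$ be the quantity (3) with $f'=f$. Let $\nu_0(\Gamma)$ be the part of the sum in which $H_S$ and $H'_S$ are both strict.

**Lemma 3.4.** *Let $\Gamma$ have $R$ legs on each side and $O(m)$ vertices. Then:*

*(a) $|\mathbb E\langle\Gamma(W),P(W)\rangle|\le72\,\mathbb E|P(W)|$ for every tensor polynomial $P$ of degree at most $2m$;*

*(b) $\varepsilon^{|\Gamma|}\,|\nu(\Gamma)-\nu_0(\Gamma)|\le9\varepsilon M^2$.*

The proof is in Appendix D.

#### The maximum principle

**Proposition 3.2.** *There are $\varepsilon$ and $C$, depending only on $R$, with the following property. Every vector polynomial $f$ of degree at most $m$ in $W$ and homogeneous of degree $R$ in $y$ satisfies*

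$$M^2\le C\mathcal B,\qquad\text{where }\mathcal B=\mathbb E\big|\operatorname{coef}(|f|^2)\big| .$$

*Proof.* Assume $M>0$ and let $L$ attain the maximum in (4). We test $|f|^2$ against a bounded number of networks built from pieces of $L$. Constants in this proof depend on $R$ but not on $\varepsilon$.

*Step 1: blocks.* An edge is *external* to a vertex set $A$ if exactly one of its ends is a port in $A$. Call $A$ *well linked* if every partition $A=A_1\sqcup A_2$ has at least $\min(d_1,d_2)$ edges between $A_1$ and $A_2$, where $d_i$ counts the external edges of $A$ that end in $A_i$. This notion is standard in graph algorithms (see Chuzhoy, 2012).

If a partition violates the condition, both parts have fewer external edges than $A$. The vertex set of $L$ has at most $2R$ external edges. Repeated splitting thus partitions it into at most $b=4^R$ well-linked *blocks*, each with at most $2R$ external edges.

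*Step 2: assemblies.* Give a separate color to each edge of $L$ that does not have both ends in one block. An *assembly* is a network made of copies of blocks. Each copy keeps its internal edges. The remaining ports and the legs are matched by colored edges, and a port accepts only the color that it had in $L$. The copies and colors are part of the data. Half assemblies are defined in the same way.

Fix $t\in(0,1)$. Take a variable $\sigma_i\in[-t,t]$ for each block and $\tau_j\in[-1,1]$ for each color. Give an assembly or half assembly the weight

$$w=\varepsilon^{\#\text{vertices}}\prod_{\text{copies}}\sigma_{\text{block}}\prod_{\text{legs other than outputs}}\tau_{\text{color}} .$$

Let $\mathcal A$ be the set of isomorphism classes of assemblies with $2R$ legs and at most $2b$ copies. The first $R$ legs are the left ones. Then $|\mathcal A|\le C$, and each member has at most $2bm$ vertices.

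Both $\mathcal A$ and $w$ are invariant under permutations of the legs, so $\sum_{\mathcal A}w(\Gamma)\Gamma(W)$ is a symmetric tensor. Its pairing with $\sum_af_a\otimes f_a$ therefore equals its pairing with $\operatorname{coef}(|f|^2)$. The two parts of Lemma 3.4 give

$$\Big|\sum_{\Gamma\in\mathcal A}w(\Gamma)\nu_0(\Gamma)\Big|\le C(\mathcal B+\varepsilon M^2). \tag{5}$$

*Step 3: positivity.* Suppose that $H_S$ and $H'_S$ are both strict. We claim that $S$ is a union of copies. Otherwise it splits some copy $A$ into nonempty parts $A_1=A\cap S$ and $A_2=A\setminus S$. If at least $d_1$ edges join the parts, then $\operatorname{cut}(S\setminus A_1)\le\operatorname{cut}(S)$. If at least $d_2$ do, then $\operatorname{cut}(S\cup A_2)\le\operatorname{cut}(S)$. One of these cases occurs because $A$ is well linked, and each contradicts strictness.

For a sequence $\chi$ of $|\chi|\le R$ colors, put

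$$u_\chi(\sigma,\tau)=n^{-|\chi|/4}\sum_Hw(H)\nabla_Hf .$$

The sum is over strict half assemblies with $R$ inputs, at most $2b$ copies, and output colors $\chi$. Expand $\sum_\chi\|u_\chi\|^2/|\chi|!$ as a sum over pairs $(H,H')$, and glue each pair along its outputs.

By the claim, the pairs with at most $2b$ copies in total produce every term of the sum in (5). Each term arises once for each of the $|\chi|!$ numberings of its cut, since there are no automorphisms. By (4), each remaining pair contributes at most $t^{2b+1}M^2$. Hence, for all $\chi,\sigma,\tau$,

$$\|u_\chi(\sigma,\tau)\|^2\le C\big(\mathcal B+(\varepsilon+t^{2b+1})M^2\big). \tag{6}$$

*Step 4: extracting $L$.* Let $\chi$ be the output colors of $L$, and consider the coefficient in $u_\chi$ of the monomial appearing in $w(L)$. A half assembly contributing to it contains each block once and has the same multiset of input colors as $L$. Each color then has exactly two ends, so the half assembly is $L$ with its inputs permuted. The tensors $f_a$ are symmetric. The coefficient is thus a positive integer multiple of $\varepsilon^{|L|}n^{-o(L)/4}\nabla_Lf$, and its norm is at least $M$.

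This monomial has degree at most $b$ in $\sigma$. The polynomial $u_\chi$ has bounded degree and boundedly many variables, so the coefficient has norm at most $Ct^{-b}\sup\|u_\chi\|$. With (6), we obtain for some $C\ge1$

$$t^{2b}M^2\le C\big(\mathcal B+(\varepsilon+t^{2b+1})M^2\big).$$

Choose $t=1/(4C)$ and $\varepsilon=t^{2b+1}$, and absorb the last term into the left side. ∎

### 3.3 Lower bound on the value

Take $f$ from Proposition 3.1. Let $H$ have one vertex, joined in order to the first $k$ inputs, with the other $R-k$ inputs matched in consecutive pairs. It has no outputs and is strict.

The first coordinate of $f$ is $\alpha$ times the symmetrization of $W\otimes I^{\otimes(R-k)/2}$. Applying $\nabla_H$ gives an average of $R!$ nonnegative numbers, one of which is $\alpha n^{k/2}n^{(R-k)/4}$. Propositions 3.1 and 3.2 now yield

$$\Big(\frac{\varepsilon\alpha\,n^{(R+k)/4}}{R!}\Big)^2\le M^2\le Cn^{R/2}.$$

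So $\alpha\le Cn^{-k/4}$. Since $\alpha=\rho/\Lambda$, we get $\Lambda\ge cn^{k/4}$, which proves Theorem 2.1. ∎

## References

- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. *APPROX/RANDOM*, 2017.
- J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
- J. Chuzhoy. On vertex sparsifiers with Steiner nodes. *STOC*, 2012.
- A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I. arXiv:2610.16705, 2026.
- Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
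- M. Ghosh. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836, 2026.
- J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.
- S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.
- J. Huang, D. Huang, Q. Yang, G. Cheng. Power iteration for tensor PCA. *JMLR*, 2022.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061, 2025.
- D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
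- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. *Mathematical Analysis, its Applications and Computation*, 2022.
- J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.
- OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, 2026.
- A. Potechin, G. Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253, 2020.
- E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.
- A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
- Y. Wu, K. Zhou. Sharp analysis of power iteration for tensor PCA. *JMLR*, 2024.

## Appendix A. Technical lemmas

**Lemma A.1** (Hypercontractivity; Janson, 1997, Chapter 5). *A vector polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_{L^4}\le3^{d/2}\|P\|_{L^2}$ and $\|P\|_{L^2}\le3^d\|P\|_{L^1}$.*

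**Lemma A.2.** *If $s(y)=\langle Q,y^{\otimes p}\rangle$, then $\|s\|_\star\le p^{p/2}n^{-p/4}|Q|$. If $h$ is a harmonic form of degree $r$, then $|\operatorname{coef}(h)|\le n^{r/2}\|h\|_{\mathbb S}$.*

*Proof.* Let $\gamma\sim N(0,I_n)$ and $|y|=1$. Integration by parts gives $\mathbb E[h(\gamma)\langle\gamma,y\rangle^p]=\frac{p!}{(p-r)!}(p-r-1)!!\,h(y)$ when $p-r$ is even and nonnegative, and $0$ otherwise. Divide by $\mathbb E|\gamma|^{p+r}\ge n^{(p+r)/2}$. This shows that the kernel $\langle y,y'\rangle^p$ has eigenvalue at most $p^pn^{-(p+r)/2}$ on harmonics of degree $r$. That eigenvalue is the squared norm of the map $Q\mapsto s^{=r}$, which proves the first claim.

For the second, $r!\,|\operatorname{coef}(h)|^2=\mathbb Eh(\gamma)^2=n(n+2)\cdots(n+2r-2)\|h\|_{\mathbb S}^2$, and $n+2i\le n(i+1)$. ∎

## Appendix B. Proof of Lemma 3.2

The matrices $FF^\top$ with $\deg F\le m$ form a convex cone. Consider a symmetric matrix function $P_0$ such that

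$$\|P_0(W)\|_{\rm op}\le1,\qquad\mathbb E\langle h,P_0h\rangle\ge0\ \text{ whenever }\deg h\le m. \tag{7}$$

By the Hahn–Banach theorem, it suffices to show that $\mathbb E\operatorname{tr}(A\,U_\rho P_0)\ge-CD^2e^{-c\sqrt m}$ for every such $P_0$. The function $P=U_{1/4}P_0$ also satisfies (7), because $U_{1/4}$ maps $hh^\top$ to an average of squares of degree at most $m$.

**Two number operators.** Work in $L^2(W,W';\mathbb R^D)$ and put $W_\pm=(W\pm W')/\sqrt2$. Let $P$ act as multiplication by $P(W_+)$. Let $\mathcal N'$, $\mathcal N_-$ and $\mathcal N$ multiply each Hermite component by its degree in $W'$, its degree in $W_-$ and its total degree. For a small absolute constant $c_0$, set

$$\eta=c_0/\sqrt m,\qquad\Theta=e^{\eta\mathcal N'},\qquad\Phi=e^{\eta\mathcal N_-}.$$

We claim that for $\deg h\le m$,

$$\langle\Phi h,Ph\rangle\ge0,\qquad\langle\Phi h,\Theta h\rangle\ge\tfrac12\|e^{\eta\mathcal N/8}h\|^2. \tag{8}$$

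The first inequality follows from (7) on expanding $h$ in Hermite polynomials of $W_-$.

For the second, let $p'$ and $p_-$ be the projections of $\mathbb R^2$ onto the lines through $(0,1)$ and $(1,-1)$. On the $j$-th chaos, $\Phi\Theta$ acts as the $j$-th tensor power of $e^{\eta p_-}e^{\eta p'}$. This matrix equals $S(I+E)S$ with $S=e^{\eta(p_-+p')/2}$ and $\|E\|_{\rm op}\le C\eta^2$. For $j\le m$ we have $\|(I+E)^{\otimes j}-I\|_{\rm op}\le1/2$. Also $p_-+p'\succeq(1-2^{-1/2})I\succeq I/4$. This proves (8).

**An approximate resolvent.** Let $\Pi$ project onto total degree at most $m$. Given $t>0$ and a constant unit vector $\mathbf e$, solve $\Pi Ph+t\Theta h=\mathbf e$ in the range of $\Pi$, where the operator is positive definite. Pairing the equation with $h$ and with $\Phi h$ gives

$$\|\Theta^{1/2}h\|\le1/t,\qquad\|e^{\eta\mathcal N/8}h\|\le2/t .$$

The residual $(P+t\Theta)h-\mathbf e$ equals $(I-\Pi)Ph$. The part of $h$ above degree $m/2$ contributes at most $2e^{-\eta m/16}/t$ to it. The rest of $h$ contributes only through the part of $P$ above degree $m/2$. By Hölder's inequality and Lemma A.1, that contribution is at most

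$$\frac2t\,3^{m/4}\sqrt D\sum_{j>m/2}(\sqrt3/4)^j\le\frac{C\sqrt D}t(3/4)^{m/2}.$$

So the residual has norm at most $\delta/t$, where $\delta=C\sqrt De^{-c\sqrt m}$. We may assume $\delta\le1$, since otherwise the lemma is trivial.

**The negative spectrum.** Put $Q=\Theta^{-1/2}P\Theta^{-1/2}$, a self-adjoint contraction. The vector $g=\Theta^{1/2}h$ satisfies $\|g\|\le1/t$ and $\|(Q+t)g-\mathbf e\|\le\delta/t$. The spectral projection of $\mathbf e$ onto $[-t-\delta,-t]$ therefore has norm at most $2\delta/t$. Cover $[-1,-\delta^{1/3}]$ by at most $2/\delta$ such intervals with $t\ge\delta^{1/3}$. For the negative part $Q_-$ of $Q$, this gives $\langle\mathbf e,Q_-\mathbf e\rangle\le9\delta^{1/3}$.

The operator $Q$ acts separately for each value of $W$, and its compression to functions constant in $W'$ is $U_{1/\sqrt2}P(W)=U_\rho P_0(W)$. Use $Q\succeq-Q_-$ and $0\preceq A\preceq I$, and sum over an orthonormal basis of vectors $\mathbf e$. We obtain $\mathbb E\operatorname{tr}(A\,U_\rho P_0)\ge-9D\delta^{1/3}$. ∎

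## Appendix C. Proof of Lemma 3.3

**Tensor coordinates.** Let $J=km$. The function $\varphi_W(g)=F(gW)$ belongs to the space $\mathcal P$ of matrix polynomials of degree at most $J$ on $O(n)$. Give $\mathcal P$ the $L^2(dg)$ norm and the action by right translation. It is spanned by matrix coefficients of tensor powers, so it is an equivariant quotient of

$$\mathcal T=\bigoplus_{j\le J}(\mathbb R^n)^{\otimes j}\otimes\mathcal M_j,$$

where the group acts trivially on the Euclidean spaces $\mathcal M_j$. The polar part of the adjoint of the quotient map is an equivariant isometry $\iota:\mathcal P\to\mathcal T$. Put $\xi=(\xi_j)_j=\iota\varphi_W$. This is a polynomial of degree at most $m$ in $W$, with $\mathbb E|\xi|^2=\|F\|^2$.

For a unit vector $u$, let $\mathcal K_u$ be multiplication by $g\mapsto B_{gu}$, compressed to $\mathcal P$ and transported to $\mathcal T$ by $\iota$. Then $0\preceq\mathcal K_u\preceq n^\kappa I$.

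**The reflection.** Let $t=\langle y,u\rangle$. The reflection $G=I-(y-u)(y-u)^\top/(1-t)$ sends $y$ to $u$. Substituting $gG$ for $g$ in the definition of $s$ gives $s(W,y)=\langle G\xi,\mathcal K_uG\xi\rangle$. Multiply by $(1-t)^{2J}$ and average over uniform $u$. The number $Z=\mathbb E_u(1-t)^{2J}\ge1$ does not depend on $y$, and

$$Zs=\mathbb E_u\langle\Psi,\mathcal K_u\Psi\rangle,\qquad\Psi=\sum_{j\le J}(1-t)^{J-j}\big[I-tI-yy^\top+yu^\top+uy^\top-uu^\top\big]^{\otimes j}\xi_j .$$

Expand the $J$ factors in each summand. The *order* of a term is the number of factors in which we did not choose $1$ or $I$. There are at most $(J+1)(5J)^i$ terms of order $i$, each of degree at most $2i$ in $y$.

Let $\Psi_0$ collect the terms of order at most $4\kappa$. Set $f_1=Z^{-1/2}\mathcal K_u^{1/2}\Psi_0$, viewed as an element of $L^2(du;\mathcal T)$. This is a polynomial of the required degrees, and its coefficients span a finite-dimensional space. It remains to bound the pairs of terms in $Z(s-|f_1|^2)$.

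**A pair of terms.** Each term of order $i$ can be written as

$$\psi=\mathcal U\big(y^{\otimes a}\otimes\zeta[y^{\otimes b}]\big).$$

Here $a$ counts the factors $yy^\top$ and $yu^\top$, and $b$ counts the factors $yy^\top$, $uy^\top$ and $t$. The tensor $\zeta$ is $\xi_j$ contracted with $u$ in $i-b$ slots and tensored with one $u$ for each factor $t$. The map $\mathcal U$ is an isometry depending on $u$ but not on $y$.

For independent uniform $u,u'$, the matrix $\mathbb E\,u^{\otimes d}(u^{\otimes d})^\top$ has Euclidean norm $(\mathbb E\langle u,u'\rangle^{2d})^{1/2}\le(d/n)^{d/2}$. Hence

$$\mathbb E_u|\zeta|^2\le(J/n)^{(i-b)/2}|\xi|^2 .$$

Take a second term $\psi'$ of order $i'$. Then $\langle\psi',\mathcal K_u\psi\rangle=\langle Q,y^{\otimes p}\rangle$ with $p=a+a'+b+b'$. The entries of $Q$ are

$$\big\langle\mathcal U'(e_{\mu'}\otimes\zeta'_{\nu'}),\ \mathcal K_u\,\mathcal U(e_\mu\otimes\zeta_\nu)\big\rangle,$$

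where $\mu\in[n]^a$ and $\nu\in[n]^b$, and likewise with primes. Bessel's inequality in $\mu'$ gives $|Q|\le n^{\kappa+a/2}|\zeta||\zeta'|$. The same holds with $a'$, so $|Q|\le n^{\kappa+(a+a')/4}|\zeta||\zeta'|$. Since $p\le2(i+i')\le4J$, Lemma A.2 gives

$$\big\|\mathbb E_u\langle\psi',\mathcal K_u\psi\rangle\big\|_\star\le n^\kappa\big(4J^{5/4}n^{-1/4}\big)^{i+i'}|\xi|^2 .$$

Summing over the discarded pairs,

$$\big\|s-|f_1|^2\big\|_\star\le(J+1)^2n^\kappa|\xi|^2\sum_{\max(i,i')>4\kappa}\big(20J^{9/4}n^{-1/4}\big)^{i+i'}\le n^{-1/4+o(1)}|\xi|^2 .$$

Taking expectations proves the lemma. ∎

## Appendix D. Proof of Lemma 3.4

**Lemma D.1.** *Let $h$ have degree at most $d$, where $1\le d\le\sqrt n$. Let the half network $H$ have $\phi$ components that contain no input. Then for every vertex set $S$,*

$$\|\nabla_Hh\|\le2d^{\phi/2}\|\nabla_{H_S}h\| .$$

*In particular $\|\nabla_Hh\|\le2d^{\phi/2}\|h\|$. Moreover, $\phi\le o(H)-\min_S\operatorname{cut}(S)$.*

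*Proof.* Attaching a vertex along one edge maps $h=(h_i)_{i\le n}$ to $g_\mu=n^{-1/2}\sum_i\partial_{i\mu}h_i$, where $\mu\in[n]^{k-1}$ and the other indices are suppressed. The adjoint maps $g$ to $(n^{-1/2}\sum_\mu\partial_{i\mu}^*g_\mu)_i$. By the Gaussian commutation relations, this vector has squared norm

$$\frac1n\sum_i\Big(\|g\|^2+\sum_{\mu,\mu'}\mathbb E\langle\partial_{i\mu'}g_\mu,\partial_{i\mu}g_{\mu'}\rangle\Big)\le\|g\|^2+\frac{\|\nabla g\|^2}n\le\Big(1+\frac dn\Big)\|g\|^2 .$$

So attaching a vertex has norm at most $(1+d/n)^{1/2}$. Adding an unattached vertex has norm at most $\sqrt d$, and each further contraction against $\omega$ has norm at most $1$.

Build $H$ from $H_S$ one vertex at a time, so that at most $\phi$ vertices are added unattached. We may assume $|H|\le d$, since otherwise $\nabla_Hh=0$. The first claim follows from $(1+d/n)^{d/2}\le2$, and $S=\emptyset$ gives the second. Finally, each component without inputs contains an output, so removing its vertices from $V$ lowers the cut by at least one. ∎

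Let $e=O(m)$ be the number of edges of $\Gamma$. Since every component contains a leg, a vertex set is determined by its cut edges. At most $e^j$ sets therefore have cut size $j$.

**Part (a).** Let $h$ be a vector polynomial and $h'=\Gamma(W)\otimes h$, both of degree at most $d=O(m^2)$. Apply (3) to $h'$ and $h$ with all legs on the left. By Lemma D.1,

$$\|h'\|^2\le4\sum_{j\ge0}(ed/\sqrt n)^j\,\|h'\|\|h\|\le8\|h'\|\|h\| .$$

Iterating $m$ times from $h=1$ gives $\|\Gamma(W)\|_{L^{2m}}\le8$. For the conjugate exponent $q=2m/(2m-1)$, interpolation and Lemma A.1 give

$$\|P\|_{L^q}\le\|P\|_{L^1}^{1-1/m}\|P\|_{L^2}^{1/m}\le9\|P\|_{L^1}.$$

Hölder's inequality proves (a).

**Part (b).** Fix $S$ with $\operatorname{cut}(S)=j$. Let $S_-$ be a smallest minimizer of the cut among subsets of $S$, and $S_+$ a largest minimizer among supersets of $S$. Their cut sizes $j_\pm$ are at most $\min(j,R)$. The half networks $H_{S_-}$ and $H'_{S_+}$ are strict. By Lemma D.1 and (4), the term of (3) indexed by $S$, multiplied by $\varepsilon^{|\Gamma|}$, has absolute value at most

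$$4\,(m^2/n)^{(2j-j_--j_+)/4}\,\varepsilon^{|S_+\setminus S_-|}M^2 . \tag{9}$$

If $2j>j_-+j_+$, then $2j-j_--j_+\ge\max(1,2j-2R)$. These sets contribute in total at most

$$4M^2\sum_je^j(m^2/n)^{\max(1,\,2j-2R)/4}\le\varepsilon M^2$$

for large $n$.

Otherwise $j=j_-=j_+$. For every $S'$, submodularity gives

$$\operatorname{cut}(S')\ge\operatorname{cut}(S\cap S')+\operatorname{cut}(S\cup S')-j\ge j,$$

so $S$ is a minimum cut. Minimum cuts are closed under union and intersection. Thus $S_-$ and $S_+$ are the least and greatest minimum cuts, and they do not depend on $S$.

If $S_-=S_+$, there is one such term, and it equals $\nu_0(\Gamma)$. If $d=|S_+\setminus S_-|\ge1$, then $\nu_0(\Gamma)=0$ and there are at most $2^d$ such terms. By (9), they contribute at most $4(2\varepsilon)^dM^2\le8\varepsilon M^2$. ∎

## Appendix E. Proofs of Proposition 2.1 and Corollary 2.1

*Proof of Proposition 2.1.* We use a network $\Gamma$ with $p\ge2$ legs on each side.

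For even $k$, let $p=k/2$ and let $\Gamma$ be one vertex joined to $k$ legs. Then $z=n^{k/2}\langle\Gamma(W),x^{\otimes2p}\rangle$.

For odd $k$, we use the Cauchy–Schwarz step of Hopkins et al. (2015). Let $p=k-1$, and join two vertices at their first ports. Join half of the other ports of each vertex to left legs and half to right legs. On the sphere,

$$\big|W[x^{\otimes(k-1)}]\big|^2=n+n^{k-1/2}\langle\Gamma(W),x^{\otimes2p}\rangle .$$

Fix a large integer $s$ and put $r=p-1+s$. For $i\le s$, let $Q_i$ act on $(\mathbb R^n)^{\otimes r}$ as the matrix $\Gamma(W)$ on slots $1,\dots,p-1$ and $p-1+i$. Put $Q=s^{-1}\sum_iQ_i$. For vector polynomials $h,h'$ of degree at most $m$, expand $\mathbb E\langle h,Q_ih'\rangle$ by (3). Sets other than $\emptyset$ and $V$ have cut size $p+1$, so they contribute at most $Cn^{-(p+1)/2}\|h\|\|h'\|$.

For $S=V$, first perform every contraction except the one on slot $p-1+i$. The result does not depend on $i$, and it has norm at most $2\|h\|$ by Lemma D.1. The remaining contractions $C_i$ share one port, so $\|C_iC_{i'}^*\|_{\rm op}=1/n$ for $i\ne i'$. Hence $\sum_iC_i^*C_i\preceq(1+s/n)I$. The set $S=\emptyset$ is symmetric. By Cauchy–Schwarz,

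$$|\mathbb E\langle h,Qh'\rangle|\le\theta\|h\|\|h'\|,\qquad\theta=Cs^{-1/2}n^{-p/2},$$

with $C$ independent of $s$ once $n\ge s$. Iterating from constant vectors gives $\mathbb E\operatorname{tr}(Q^\top Q)^j\le n^r\theta^{2j}$ for $j=\lfloor m/2\rfloor$. So $\|Q\|_{\rm op}\le2\theta$ with probability $1-o(1)$.

Let $K$ be the SoS relaxation of degree $2r$ on the sphere. Each of its pseudo-expectations $\tilde{\mathbb E}$ has a moment matrix $\tilde{\mathbb E}\,x^{\otimes r}(x^{\otimes r})^\top$ that is positive semidefinite with trace one. Thus $|\tilde{\mathbb E}\langle\Gamma(W),x^{\otimes2p}\rangle|\le2\theta$. For even $k$, this gives $|\tilde{\mathbb E}z|\le Cs^{-1/2}n^{k/4}$. For odd $k$, it gives

$$(\tilde{\mathbb E}z)^2\le\tilde{\mathbb E}\big|W[x^{\otimes(k-1)}]\big|^2\le n+Cs^{-1/2}n^{k/2}.$$

Take $s$ large in terms of $\varepsilon$. ∎

*Proof of Corollary 2.1.* For (i), use Proposition 2.1 to arrange $|\langle W,Y\rangle|\le\delta\lambda_n/2$ on $K$. Then $\operatorname{val}_K(T)\ge(1-\delta/2)\lambda_n$. A $(1-\delta)$-optimal $Y$ therefore has

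$$\langle Y,v^{\otimes k}\rangle\ge(1-\delta)(1-\delta/2)-\delta/2\ge1-2\delta .$$

For (ii), the objectives $T$ and $W$ differ by at most $\lambda_n$ on the unit ball. Theorem 2.1, applied to the intersection of $K$ with that ball, gives $\operatorname{val}_K(T)\ge cn^{k/4}-\lambda_n$. The standard net bound on the injective norm of $W$ gives $\max_x|\langle T,x^{\otimes k}\rangle|\le\lambda_n+C\sqrt n=o(n^{k/4})$. If $K$ lies in the ball, choose $Y\in K$ as a function of $W$ with $\langle W,Y\rangle\ge\operatorname{val}_K(W)-1$. Then

$$\langle T,Y\rangle\ge\operatorname{val}_K(T)-2\lambda_n-1=(1-o(1))\operatorname{val}_K(T).\qquad∎$$
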